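\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem*{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\eps}{\epsilon}
\newcommand{\dg}{\dagger}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\begin{document}

\title{An Elementary Proof of the Spectral Formulas for Matrix-valued Gaussian Diffusion}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of the formulas of Gudowska-Nowak, Janik, Jurkiewicz and Nowak for the large $N$ eigenvalue distribution of a product of $M$ independent $N\times N$ factors $1+\sqrt{\tau/M}\,X_j$. Here $\tau$ is fixed, and the $X_j$ are all complex Ginibre matrices or all GUE matrices. The number $M\ge2$ may be fixed, may be infinite, or may tend to infinity with $N$ at any rate. We obtain almost sure convergence, the gap equations, and the density of the infinite product with its topological transition at $\tau=4$. The main step is a differential inequality which removes the regulator from the logarithmic potential, uniformly in $M$ and $N$. No free probability and no separate estimate of the least singular value are needed.
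\end{abstract}

\tableofcontents

\section{Introduction}

Products of random matrices describe linear evolution in a fluctuating environment, for instance transmission along a disordered wire or the growth of perturbations in a chaotic flow. Their scalar prototype is the product $\prod_{j\le M}(1+\sqrt{\tau/M}\,x_j)$ with independent standard Gaussians $x_j$. A logarithm turns it into a sum, and the limit $M\to\infty$ is log-normal. This device is not available for the matrix version
\begin{equation}\label{Y}
Y_M=A_1A_2\cdots A_M,\qquad A_j=1+\sqrt{\alpha}\,X_j,\qquad \alpha=\tau/M .
\end{equation}
The $X_j$ are independent $N\times N$ matrices from one of two ensembles. A matrix $C$ of the Gaussian complex ensemble (GCE) has independent circular complex Gaussian entries of variance $1/N$. A GUE matrix is $(C+C^\dg)/\sqrt2$. At fixed $N$, the matrices $Y_M$ have a limit in law $Y_\infty$, the matrix-valued diffusion at time $\tau$.

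Gudowska-Nowak, Janik, Jurkiewicz and Nowak \cite{GJJN} found the large $N$ spectrum of these products by summing planar diagrams. The purpose of this paper is to prove their result by elementary means.

To state it, write $z=re^{i\phi}\ne0$, $\ell=\log r$ and $\xi=x+iy$. For finite $M$ let $w_1,\dots,w_M$ be the $M$th roots of $z$. Put
\begin{align}
D_M(\xi,b)&=\prod_{k=1}^M\big(|1+\xi/M-w_k|^2+b^2/M^2\big),\nonumber\\
D_\infty(\xi,b)&=2re^{x}\big(\cosh\sqrt{(\ell-x)^2+b^2}-\cos(\phi-y)\big),\nonumber\\
V_M(\xi,z)&=\max_{b\ge0}\big\{\log D_M(\xi,b)-b^2/\tau\big\}\qquad(M\le\infty).\label{V}
\end{align}
The limiting potentials will be
\begin{equation}\label{Phi}
\Phi_M(z)=
\begin{cases}
V_M(0,z)&\text{(GCE)},\\[1mm]
\displaystyle\min_{x\in\R}\max_{y\in\R}\big\{V_M(x+iy,z)+(x^2-y^2)/\tau\big\}&\text{(GUE)}.
\end{cases}
\end{equation}
If $4\sin^2(\psi/2)<\tau$, let $U=U(\psi)$ be the unique positive solution of
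\begin{equation}\label{U}
\cos\psi=\cosh U-\frac{\tau}{2U}\sinh U ,
\end{equation}
and otherwise let $U(\psi)=0$. Finally let $\omega(\psi)=U\sin\psi/\sinh U$, read as $\sin\psi$ where $U=0$.

\begin{theorem}
Fix $\tau>0$ and one of the two ensembles.

\smallskip\noindent
{\rm(i)} Let $M_N$ and $M$ belong to $\{2,3,\dots,\infty\}$, with $M_N\to M$ as $N\to\infty$. Almost surely, the empirical eigenvalue measure of the $N\times N$ matrix $Y_{M_N}$ converges weakly to the probability measure $\mu_M=\frac1{4\pi}\Delta\Phi_M$. Moreover $\mu_M\to\mu_\infty$ weakly as $M\to\infty$.

\smallskip\noindent
{\rm(ii)} Let $2\le M<\infty$ and $z\ne0$. For $\eta\ge0$ and $h\in\C$ put $a=1+\alpha h$ and $d_k=|w_k-a|^2+\eta^2$. The gap equations
\begin{gather}
\frac{\alpha}{M}\sum_k\frac1{d_k}\le1,\quad\text{with equality if }\eta>0,\label{gap1}\\
h=0\quad\text{\rm(GCE)},\qquad h=\frac1M\sum_k\frac{\bar w_k-\bar a}{d_k}\quad\text{\rm(GUE)}\label{gap2}
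\end{gather}
have a solution. For almost every $z$, any solution gives the Green's function:
\begin{equation}\label{GM}
G_M(z):=z\,\partial_z\Phi_M(z)=\frac1M\sum_k\frac{w_k(\bar w_k-\bar a)}{d_k}.
\end{equation}
For the GCE, the support of $\mu_M$ is the closure of $\Omega_M=\{z:|1-z|^2<\alpha\sum_{n=0}^{M-1}r^{2n/M}\}$.

\smallskip\noindent
{\rm(iii)} Let $M=\infty$. The relations
\[
\sigma=\ell,\quad\psi=\phi\quad\text{\rm(GCE)},\qquad\qquad
\sigma=\frac\ell2+\frac\tau4,\quad\psi=\phi+\omega(\psi)\quad\text{\rm(GUE)}
\]
define coordinates $(\sigma,\psi\bmod2\pi)$ on $\C\setminus\{0\}$. All the mass of $\mu_\infty$ lies in $\Omega=\{|\sigma|<U(\psi)\}$. There $G_\infty=z\,\partial_z\Phi_\infty$ and the density $\rho>0$ are given by
\begin{align}
G_\infty&=\frac{\ell}{\tau}+\frac12-\frac{i\omega(\psi)}{\tau},&
\rho&=\frac{1+\omega'(\psi)}{2\pi\tau r^2}&&\text{\rm(GCE)},\label{finalC}\\
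G_\infty&=\frac{\ell}{2\tau}+\frac34-\frac{i\omega(\psi)}{\tau},&
\rho&=\frac1{4\pi\tau r^2}\,\frac{1+\omega'(\psi)}{1-\omega'(\psi)}&&\text{\rm(GUE)}.\label{finalH}
\end{align}
The support $\overline\Omega$ is a topological disc for $\tau<4$, and a topological annulus around the origin for $\tau>4$.
\end{theorem}

Parts (ii) and (iii) are the formulas of sections 4--7 of \cite{GJJN}, with the cyclic matrices diagonalized. In the notation used there, $\eta^2=-\alpha^2g\tilde g$ and $G_M=wg_{11}$. Part (i) implies convergence of the averaged measure considered in \cite{GJJN}, and it shows that the limits in $M$ and $N$ commute.

Rigorous results on this problem are spread over several long papers. The candidate for $\mu_\infty$ is the Brown measure of a free multiplicative Brownian motion. It was computed through a Hamilton--Jacobi analysis by Driver, Hall and Kemp \cite{DHK}, and by Hall and Ho \cite{HH} for a family that includes the hermitian case up to a dilation. Brailovskaya, Cook, Kemp and Parraud \cite{BCKP} proved that the eigenvalues of the diffusion converge to it, using a $1/N^2$ expansion of high moments and bounds on small singular values. Finite products with bi-invariant steps, and their subsequent limit $M\to\infty$, are treated in \cite{Lima}. Convergence for a fixed number of GUE factors is a case of the theorem of Collins, Kitagawa, Miyagawa, Yuan and Zhong \cite{CKMYZ}, which follows work of Han \cite{Han}. These three papers also rest on least singular value estimates. All these works go beyond ours in other directions, such as more general steps, polynomials or initial conditions. We use none of their theorems. We are not aware of an earlier treatment of arbitrary sequences $M_N$.

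Our proof has two steps. First, the derivative of the mean potential in the regulator is controlled by the square root of its derivative in the variance of an added noise. Integrating this inequality along a segment removes the regulator, and also settles the interchange of limits. Second, at fixed $M$ the mean potential obeys two approximate first order equations with constant coefficients, which are solved by completing a square.

Several ideas are borrowed. The cyclic block matrix is that of \cite{GJJN}. Regularization by a small Ginibre matrix goes back to \'Sniady \cite{Sn}. The holomorphic deformation that removes the added noise by convexity is due to \cite{CKMYZ}. The regulator is used as a dynamical variable in \cite{BGNTW,DHK}. Interpolation along straight or adapted paths is familiar from mean field models \cite{Gu,BM}, and Lemma~\ref{hopf} is a smooth case of the Hopf-type estimates of Bardi and Faggian \cite{BF}. Determinant formulas related to (\ref{Phi}) are known for the limiting operators \cite{Zh,Ka}.

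Section 2 collects Gaussian estimates, and section 3 removes the regulator. In section 4 we introduce the block matrix and its evolution equations. We solve them for complex matrices in section 5 and for hermitian matrices in section 6, each time first for finite and then for infinite $M$. Section 7 is a summary.

\section{Gaussian Ensembles and Their Products}

We write $\tr=\frac1N\Tr$ and $\|A\|_2^2=\tr A^\dg A$, while $\|A\|$ is the operator norm. The point $z\ne0$ is fixed. In sections 2 and 3, the letter $c$ stands for constants depending only on $\tau$ and $z$.

Let $\Gamma$ be a centered real Gaussian vector with covariance $\Sigma$, and let $\varphi$ be smooth with polynomially bounded derivatives. We use the heat equation and the Poincar\'e inequality,
\[
\frac{d}{dt}\E\varphi(v+\sqrt t\,\Gamma)=\tfrac12\E\Tr\big[\Sigma\,\nabla^2\varphi(v+\sqrt t\,\Gamma)\big],
\qquad \Var\varphi(\Gamma)\le\|\Sigma\|\,\E|\nabla\varphi(\Gamma)|^2 .
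\]
As vectors in $\R^{2N^2}$, GCE and GUE matrices have $\|\Sigma\|=1/(2N)$ and $1/N$ respectively. In terms of complex derivatives in the entries, the generators $\frac12\Tr\Sigma\nabla^2$ act on real functions as
\begin{equation}\label{gen}
\frac1N\sum_{m,n}\partial_{mn}\bar\partial_{mn}\quad\text{(GCE)},\qquad
\frac1N\sum_{m,n}\big(\partial_{mn}\bar\partial_{mn}+\re\partial_{mn}\partial_{nm}\big)\quad\text{(GUE)}.
\end{equation}

For a square matrix $B$ and $\eps>0$, let $R=(B^\dg B+\eps^2)^{-1}$ and $\tilde R=(BB^\dg+\eps^2)^{-1}$. Then $\Tr R=\Tr\tilde R$ and $1-BRB^\dg=\eps^2\tilde R$. The complex derivatives of $\mathcal L=\log\det(B^\dg B+\eps^2)$ in directions $S,S'$ are
\begin{equation}\label{der}
\partial_S\mathcal L=\Tr RB^\dg S,\qquad
\partial_{S'}\partial_S\mathcal L=-\Tr RB^\dg S'RB^\dg S,\qquad
\bar\partial_S\partial_S\mathcal L=\eps^2\Tr S^\dg\tilde RSR .
\end{equation}
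The regularized potential is
\[
f_\eps(Y)=\tr\log\big[(Y-z)^\dg(Y-z)+\eps^2\big],
\]
and $\frac1{4\pi}\Delta_zf_0(Y)$ is the empirical eigenvalue measure of $Y$. Since $\|RB^\dg\|\le1/(2\eps)$,
\begin{equation}\label{lip}
|f_\eps(Y)-f_\eps(Y')|\le\|Y-Y'\|_2/\eps .
\end{equation}

We shall need factors with some extra noise,
\begin{equation}\label{noisy}
A_j=1+\sqrt\alpha\,Z_j,\qquad Z_j=X_j+\sqrt s\,C_j,\qquad0\le s\le2,
\end{equation}
where the $C_j$ are further independent GCE matrices.

\begin{lemma}\label{norm}
Let $\kappa=2\sqrt5\,e^{6\tau}$. For $1\le i\le j\le M$, the factors (\ref{noisy}) satisfy $\E\|A_i\cdots A_j\|^{4N}\le\kappa^{4N}$. In particular $\E\|A_i\cdots A_j\|^4\le\kappa^4$.
\end{lemma}

\begin{proof}
For a unit vector $v$, the Gaussian vector $Z_jv\in\R^{2N}$ has covariance at most $2/N$. The function $|\cdot|^{4N}$ is convex, and its Laplacian is $4N(6N-2)|\cdot|^{4N-2}$. Hence $m(t)=\E|v+\sqrt t\,Z_jv|^{4N}$ satisfies $m\ge1$ and $m'\le24N\,m^{1-1/(2N)}\le24Nm$. Thus $m(\alpha)\le e^{24N\alpha}$, and by independence $\E|A_i\cdots A_jv|^{4N}\le e^{24N\tau}$. The unit sphere has a $\frac12$-net of at most $5^{2N}$ points, and the norm of a matrix is at most twice its maximum on the net.
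\end{proof}

To construct $Y_\infty$, realize the $\sqrt\alpha\,X_j$, for every $M$, as the increments of one matrix Brownian motion on $[0,\tau]$. Expand $Y_{kM}$ into ordered products of distinct increments. These terms are orthogonal for the inner product $\E\tr A^\dg B$. Those with at most one increment from each of the $M$ coarse intervals add up to $Y_M$. Therefore
\[
\E\|Y_{kM}-Y_M\|_2^2=\Big(1+\frac\tau{kM}\Big)^{kM}-\Big(1+\frac\tau M\Big)^M\le\frac cM .
\]
Comparing $Y_M$ and $Y_{M'}$ with $Y_{MM'}$ shows that the sequence is Cauchy. Its limit satisfies
\begin{equation}\label{couple}
\E\|Y_\infty-Y_M\|_2^2\le c/M .
\end{equation}

Write $P_j=A_1\cdots A_{j-1}$ and $Q_j=A_{j+1}\cdots A_M$. By (\ref{lip}), the gradient of $f_\eps(Y_M)$ with respect to $X_j$ has length at most $\sqrt{\alpha/N}\,\|P_j\|\|Q_j\|/\eps$. The Poincar\'e inequality and Lemma~\ref{norm} give
\begin{equation}\label{var}
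\Var f_\eps(Y_M)\le\frac{\tau\kappa^4}{N^2\eps^2},\qquad\E\|Y_M\|^{4N}\le\kappa^{4N}.
\end{equation}
Both bounds pass to $M=\infty$, by (\ref{lip}), (\ref{couple}) and Fatou's lemma.

\section{Removal of the Regulator}

The following estimate is the core of the paper.

\begin{lemma}\label{key}
For $z\ne0$, $0<\eps<1$, all $N$ and all $M\le\infty$,
\[
0\le\E\big[f_\eps(Y_M)-f_0(Y_M)\big]\le c\,\eps^{2/3}.
\]
\end{lemma}

\begin{proof}
The function $f_\eps-f_0$ is continuous with values in $[0,\infty]$, so by Fatou's lemma we may assume $M<\infty$. Let $Y$ be the product of the factors (\ref{noisy}), let $B=Y-z$, and put $F(s,\eps)=\E f_\eps(Y)$.

\emph{Trading the regulator for noise.} The matrix $Y$ is a complex affine function of the $(m,n)$ entry of $Z_j$. Its derivative is $\sqrt\alpha\,P_jE_{mn}Q_j$, where $E_{mn}$ is a matrix unit. By (\ref{gen}) and (\ref{der}),
\begin{equation}\label{Fs}
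\partial_sF=\frac\tau M\sum_j\eps^2\,\E\,T_jT_j'\ \ge0,\qquad
T_j=\tr P_j^\dg\tilde RP_j,\quad T_j'=\tr Q_jRQ_j^\dg .
\end{equation}
Multiply the identity $z=P_jA_jQ_j-B$ by $\tilde R^{1/2}$ on the left, or by $R^{1/2}$ on the right, and take the norm $\|\cdot\|_2$. Since $\tilde R^{1/2}B$ and $BR^{1/2}$ are contractions,
\[
|z|^2\tr\tilde R\le2+2\|A_jQ_j\|^2\,T_j,\qquad|z|^2\tr R\le2+2\|P_jA_j\|^2\,T_j' .
\]
The left sides are equal, so for every $j$
\[
|z|^2\tr R\le2+2\|A_jQ_j\|\,\|P_jA_j\|\,(T_jT_j')^{1/2}.
\]
Choose the $j$ with the smallest term in (\ref{Fs}). The Cauchy--Schwarz inequality and Lemma~\ref{norm} yield
\begin{equation}\label{ineq}
\partial_\eps F=2\eps\,\E\tr R\le c\,\eps+c\sqrt{\partial_sF}.
\end{equation}
Now let $0<s\le2$ and $0<\eps\le1$. By (\ref{ineq}), the derivative of $\theta\mapsto F(\theta s,(1-\theta)\eps)$ on $[0,1)$ is at least
\[
s\,\partial_sF-c\,\eps\sqrt{\partial_sF}-c\,\eps^2\ \ge\ -c\,\eps^2/s .
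\]
As $F$ increases with $s$, it follows that $F(s,(1-\theta)\eps)\ge F(0,\eps)-c\,\eps^2/s$. Monotone convergence as $\theta\to1$ gives
\begin{equation}\label{trade}
F(s,0)\ge F(0,\eps)-c\,\eps^2/s .
\end{equation}

\emph{Removing the noise.} Here we follow \cite{CKMYZ}. For complex $\zeta$ with $|\zeta|^2=e^t$ and $0\le t\le1$, put
\[
Z_j(\zeta)=\zeta C_j\quad\text{(GCE)},\qquad
Z_j(\zeta)=(\zeta C_j+\zeta^{-1}C_j^\dg)/\sqrt2\quad\text{(GUE)}.
\]
Comparing covariances shows that $Z_j(\zeta)$ has the law of $X_j+\sqrt{s(t)}\,C_j$, with $s(t)=e^t-1$ and $s(t)=\cosh t-1$ respectively. In both cases $s(0)=0$ and $t^2/2\le s(t)\le2$.

For fixed $C_j$, the resulting $\det(Y-z)$ is a Laurent polynomial in $\zeta$. By Jensen's formula, the mean of $\log|\det(Y-z)|$ over the circle $|\zeta|^2=e^t$ is convex in $t$. Take expectations, and note that $F(s(1),0)\le c$ by Lemma~\ref{norm}. For $0<t<1$ we get $F(s(t),0)\le(1-t)F(0,0)+ct$. Together with (\ref{trade}),
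\[
F(0,\eps)\le(1-t)F(0,0)+ct+c\,\eps^2/t^2 .
\]
Since $F(0,1)\ge0$, the choice $\eps=1$, $t=\frac12$ shows that $F(0,0)\ge-c$. The choice $t=\eps^{2/3}$ then proves the lemma.
\end{proof}

This reduces part (i) of the theorem to a computation of averages at fixed $M$.

\begin{lemma}\label{reduce}
Suppose that for every $z\ne0$
\begin{equation}\label{goal}
\lim_{N\to\infty}\E f_0(Y_M)=\Phi_M(z)\quad(2\le M<\infty),\qquad\lim_{M\to\infty}\Phi_M(z)=\Phi_\infty(z).
\end{equation}
Then part {\rm(i)} of the theorem holds.
\end{lemma}

\begin{proof}
Combine Lemma~\ref{key}, (\ref{lip}) and (\ref{couple}), with $\eps=M^{-3/10}$. This gives
\[
|\E f_0(Y_M)-\E f_0(Y_\infty)|\le cM^{-1/5}\qquad\text{for all }N .
\]
Hence (\ref{goal}) implies $\E f_0(Y_{M_N})\to\Phi_M(z)$ whenever $M_N\to M\le\infty$.

Abbreviate $f_\eps=f_\eps(Y_{M_N})$, and let $\eps_1=N^{-3}$, $\eps_2=N^{-1/4}$, $\eps_3=N^{-1/8}$. By (\ref{var}), the variances of $f_{\eps_2}$ and $f_{\eps_3}$ are summable in $N$. So by Lemma~\ref{key} both tend to $\Phi_M(z)$ almost surely. The means of $f_{\eps_1}-f_0\ge0$ are summable, so this difference tends to zero almost surely. Finally, $f_\eps$ is increasing and convex in $\log\eps$, whence
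\[
0\le f_{\eps_2}-f_{\eps_1}\le22\,(f_{\eps_3}-f_{\eps_2})\to0 .
\]
Thus $f_0\to\Phi_M(z)$ almost surely. By Fubini's theorem, almost surely this holds for almost all $z$.

By (\ref{var}) and the Borel--Cantelli lemma, almost surely the eigenvalues eventually lie in the disc $|\lambda|\le2\kappa$. The functions $z\mapsto f_0$ are then averages of $\log|z-\lambda|^2$ over points of this disc, so they are bounded in $L^2_{\rm loc}$. They therefore converge to $\Phi_M$ in $L^1_{\rm loc}$. Taking Laplacians gives weak convergence to a probability measure on the disc. The $\Phi_M$ inherit the same $L^2_{\rm loc}$ bound, so the same argument gives $\mu_M\to\mu_\infty$.
\end{proof}

\section{The Block Matrix and Its Evolution}

In this section $2\le M<\infty$. From now on constants may depend on $M$, except where we let $M\to\infty$. Choose $w$ with $w^M=z$, and take independent GCE matrices $C_j$ and GUE matrices $H_j$. For $p,q\ge0$ with $p+q\le\tau$, define $L$ on $(\C^N)^M$ by
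\[
(Lv)_j=A_jv_j-wv_{j-1},\qquad v_0=v_M,\qquad A_j=1+\frac\xi M+\frac{\sqrt p\,C_j+\sqrt q\,H_j}{\sqrt M}.
\]
For $b>0$ and $\eta=b/M$, let
\[
\Psi(p,q;\xi,b)=\frac1N\,\E\log\det(L^\dg L+\eta^2).
\]
When $p=q=0$, the matrix $L$ is normal, with eigenvalues $1+\xi/M-w_k$ of multiplicity $N$. Hence
\begin{equation}\label{init}
\Psi(0,0;\xi,b)=\log D_M(\xi,b).
\end{equation}
The factors (\ref{Y}) are recovered at $\xi=0$, with $(p,q)=(\tau,0)$ for the GCE and $(p,q)=(0,\tau)$ for the GUE.

\begin{lemma}\label{lin}
In these two cases, $0\le\Psi(p,q;0,\beta)-\E f_0(Y_M)\le c\,\beta^{1/3}$ for $0<\beta<1$ and all $N$.
\end{lemma}

\begin{proof}
Define block matrices by
\[
\mathcal Pv=\Big(\sum_jw^{M-j}P_jv_j,\ v_2,\dots,v_M\Big),\qquad
\mathcal Qv=\big(v_M,(Lv)_2,\dots,(Lv)_M\big).
\]
The first component of $\mathcal PLv$ telescopes to $(Y_M-z)v_M$. Thus
\[
\mathcal PL=\mathcal D\mathcal Q,\qquad\mathcal D=\mathrm{diag}(Y_M-z,1,\dots,1).
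\]
Up to reordering, $\mathcal P$ and $\mathcal Q$ are block triangular, and $|\det\mathcal P|=|\det\mathcal Q|=|w|^{(M-1)N}$. So $|\det L|=|\det(Y_M-z)|$, which is almost surely nonzero by Lemma~\ref{key}.

Each nonzero block of $\mathcal P$ and $\mathcal Q^{-1}$ is, up to sign, a power of $w$ times a (possibly empty) product of consecutive $A_j$. By Lemma~\ref{norm}, $\chi=\|\mathcal Q^{-1}\|\|\mathcal P\|$ has $\E\chi^2\le c$. The ordered singular values of $L^{-1}=\mathcal Q^{-1}\mathcal D^{-1}\mathcal P$ are at most $\chi$ times those of $\mathcal D^{-1}$. Using $1+\eta^2\chi^2t\le(1+\eta\chi^2)(1+\eta t)$ for $t\ge0$, we get
\[
0\le\frac1N\log\det\big(1+\eta^2(L^\dg L)^{-1}\big)\le M\eta(\chi^2+1)+f_{\sqrt\eta}(Y_M)-f_0(Y_M).
\]
Take expectations with $\eta=\beta/M$, and apply Lemma~\ref{key}.
\end{proof}

In the next two lemmas, subscripts on $\Psi$ and $\Theta$ denote partial derivatives.

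\begin{lemma}\label{flow}
Let $\beta>0$ and $\delta=N^{-2}\beta^{-4}$. For $b\ge\beta$, the first derivatives of $\Psi$ are continuous and bounded, and $\Psi_b\ge0$. Uniformly in $p,q,\xi$ and $b\ge\beta$,
\begin{equation}\label{HJ}
\Psi_p=\tfrac14\Psi_b^2+O(\delta),\qquad\Psi_q-\Psi_p=\tfrac14(\Psi_y^2-\Psi_x^2)+O(\delta).
\end{equation}
\end{lemma}

\begin{proof}
Form $R$ and $\tilde R$ with $B=L$ and $\eps=\eta$. From the first diagonal $N\times N$ blocks define
\[
g=\eta\tr R_{11},\qquad\tilde g=\eta\tr\tilde R_{11},\qquad h=-\tr(RL^\dg)_{11}.
\]
By cyclic symmetry, the other diagonal blocks give triples with the same law. So (\ref{gen}) and (\ref{der}) give
\[
\Psi_p=\E g\tilde g,\qquad\Psi_q=\E g\tilde g-\re\E h^2,\qquad
\Psi_b=2\E g=2\E\tilde g,\qquad\Psi_x-i\Psi_y=-2\E h .
\]
Each of $g,\tilde g,-h$ is the normalized trace of an $N\times N$ block of
\[
\begin{pmatrix}\eta&L\\-L^\dg&\eta\end{pmatrix}^{-1}
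=\begin{pmatrix}\eta\tilde R&-LR\\RL^\dg&\eta R\end{pmatrix},
\]
a matrix of norm at most $1/\eta$. They are therefore bounded by $1/\eta$, and are Lipschitz in the entries of $L$ with constant $\sqrt{2/N}\,\eta^{-2}$. By the Poincar\'e inequality their variances are $O(\delta)$. Hence $\E g\tilde g=\E g\,\E\tilde g+O(\delta)$ and $\E h^2=(\E h)^2+O(\delta)$.
\end{proof}

One lemma integrates both equations in (\ref{HJ}).

\begin{lemma}\label{hopf}
Let $\Theta(t,x,y)$ be $C^1$ with bounded gradient on $[0,\tau]\times\R\times I$. Assume that either $I=\R$, or $I=[0,\infty)$ and $\Theta_y\ge0$. Suppose that $|\Theta_t-\frac14(\Theta_y^2-\Theta_x^2)|\le\delta$, and put $K(x,y)=\Theta(0,x,y)+(x^2-y^2)/\tau$. Then
\[
\sup_{y\in I}\inf_{x\in\R}K-\tau\delta\ \le\ \Theta(\tau,0,0)\ \le\ \inf_{x\in\R}\sup_{y\in I}K+\tau\delta .
\]
\end{lemma}

\begin{proof}
Given $x_0$, put $x(t)=(1-t/\tau)x_0$ and solve $\dot y=-\frac12\Theta_y$ backwards from $y(\tau)=0$. A solution exists on $[0,\tau]$ by Peano's theorem, and the sign assumption keeps it in $I$. Along this path
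\[
\frac{d\Theta}{dt}\le-\tfrac14\Theta_y^2-\tfrac14\Theta_x^2+\Theta_x\dot x+\delta\le\dot x^2-\dot y^2+\delta .
\]
Since $\int_0^\tau\dot y^2\,dt\ge y(0)^2/\tau$, integration gives $\Theta(\tau,0,0)\le K(x_0,y(0))+\tau\delta$. This proves the upper bound.

For the lower bound, take $y(t)=(1-t/\tau)y_0$ and solve $\dot x=\frac12\Theta_x$ with $x(\tau)=0$. Then $d\Theta/dt\ge\dot x^2-\dot y^2-\delta$, and so $\Theta(\tau,0,0)\ge K(x(0),y_0)-\tau\delta$.
\end{proof}

\section{Products of Complex Matrices}

\subsubsection*{Finitely many factors}

Let $0<\beta<1$. Apply Lemma~\ref{hopf} with $I=[0,\infty)$ to the function $(t,y)\mapsto\Psi(t,0;\xi,\beta+y)$. Here $\xi$ is a fixed parameter, and the variable $x$ of the lemma plays no role. By (\ref{init}) and (\ref{HJ}),
\[
\Psi(\tau,0;\xi,\beta)=\max_{b\ge0}\big\{\log D_M(\xi,\beta+b)-b^2/\tau\big\}+O(\delta).
\]
Since $0\le\partial_b\log D_M(\xi,b)\le2M/b$, this maximum is at least $V_M$ and is attained at some $b\le\sqrt{M\tau}$. It therefore exceeds $V_M$ by at most $((\beta+b)^2-b^2)/\tau=O(\beta)$. Thus
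\begin{equation}\label{gin}
\Psi(\tau,0;\xi,\beta)=V_M(\xi,z)+O(\beta+\delta)\qquad\text{uniformly in }\xi\in\C .
\end{equation}
Set $\xi=0$, use Lemma~\ref{lin}, and let $N\to\infty$ and then $\beta\to0$. This proves the first limit in (\ref{goal}) for the GCE.

Maxima will be differentiated by the envelope theorem \cite{Da}. It states that the gradient of a maximum with respect to parameters exists and equals the partial gradient at the maximizer. It applies when the maximizer is unique, the maximizers for nearby parameters stay in a compact set, and the partial gradient is jointly continuous near the maximizer.

With $a=1+\xi/M$ and $d_k=|w_k-a|^2+\eta^2$, definition (\ref{V}) reads
\[
V_M=\max_{\eta\ge0}\sum_k\big(\log d_k-\eta^2/\alpha\big).
\]
The sum is strictly concave in $\eta^2$. Its unique maximizer is characterized by (\ref{gap1}), which forces $\eta^2\le\alpha$ and $d_k\ge\alpha/M$. So $V_M$ is $C^1$ for $z\ne0$, and
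\begin{equation}\label{dV}
\partial_\xi V_M=-\frac1M\sum_k\frac{\bar w_k-\bar a}{d_k},\qquad
z\,\partial_zV_M=\frac1M\sum_k\frac{w_k(\bar w_k-\bar a)}{d_k}.
\end{equation}
At $\xi=0$ this proves (\ref{GM}) for the GCE. For later use, (\ref{gap1}) and the Cauchy--Schwarz inequality give
\begin{equation}\label{bdV}
|\partial_\xi V_M|\le\alpha^{-1/2},\qquad|z\,\partial_zV_M|\le r^{1/M}\alpha^{-1/2}.
\end{equation}

To find the support, note that $(1-w_k)^{-1}=(1-z)^{-1}\sum_{n<M}w_k^n$. Orthogonality of the roots of unity then gives
\[
\frac1M\sum_k|1-w_k|^{-2}=|1-z|^{-2}\sum_{n=0}^{M-1}r^{2n/M}.
\]
So at $\xi=0$ we have $\eta>0$ exactly when $z\in\Omega_M$. On $\Omega_M\setminus\{0\}$ the potential $\Phi_M$ is smooth, by the implicit function theorem. At each point it is touched from below by $\sum_k(\log d_k-\eta^2/\alpha)$ with $\eta>0$ frozen. That function has positive Laplacian, and hence $\Delta\Phi_M>0$. Outside $\overline{\Omega}_M$, the function $\Phi_M=\log|1-z|^2$ is harmonic. This gives part (ii) for the GCE.

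\subsubsection*{Example: two factors}

For $M=2$, the curve bounding $\Omega_M$ is $\frac\tau2(1+r)=r^2+1-2r\cos\phi$. This is the conchoid-like curve of \cite[section 4]{GJJN}.

\subsubsection*{Infinitely many factors}

Define $u\ge0$ by $4|a||w|\sinh^2(u/2)=(|a|-|w|)^2+b^2/M^2$. Then $d_k=2|a||w|(\cosh u-\cos\arg(w_k/a))$, and the product over the roots is
\[
D_M(\xi,b)=2r|a|^M\big(\cosh Mu-\cos(\phi-M\arg a)\big).
\]
As $M\to\infty$ we have $|a|^M\to e^x$, $M\arg a\to y$ and $Mu\to\sqrt{(\ell-x)^2+b^2}$, locally uniformly in $(\xi,b)$. For bounded $\xi$ and large $M$, the inequality $u\le2\sinh(u/2)$ also gives $D_M\le ce^{cb}$, with $c$ independent of $M$. Hence $\max_bD_Me^{-b^2/\tau}$ converges, that is,
\begin{equation}\label{Vlim}
V_M(\xi,z)\to V_\infty(\xi,z)\qquad\text{locally uniformly in }\xi .
\end{equation}
This completes (\ref{goal}), and with it part (i), for the GCE.

\begin{lemma}\label{shape}
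For $2\le M\le\infty$, the function $V_M$ is subharmonic in $\xi$, and $V_M-|\xi|^2/\tau$ is concave in $\xi$.
\end{lemma}

\begin{proof}
By (\ref{Vlim}) we may take $M<\infty$. Then $V_M$ is a continuous supremum of subharmonic functions. The substitution $\gamma=|\xi|^2+b^2$ gives
\begin{equation}\label{conc}
V_M-\frac{|\xi|^2}\tau=\max_{\gamma\ge|\xi|^2}\Big\{\sum_k\log\Big(|1-w_k|^2+\frac2M\re\big[\bar\xi(1-w_k)\big]+\frac\gamma{M^2}\Big)-\frac\gamma\tau\Big\}.
\end{equation}
This is a partial maximum of a concave function of $(\xi,\gamma)$ over a convex set.
\end{proof}

To evaluate $V_\infty$, put $\nu=\ell-x$, $\theta=\phi-y$ and $\Lambda(u,\theta)=\log(2\cosh u-2\cos\theta)-u^2/\tau$. Then
\begin{equation}\label{Vinf}
V_\infty(\xi,z)=2\ell-\nu+\frac{\nu^2}\tau+\max_{u\ge|\nu|}\Lambda(u,\theta)=2x+V_\infty(0,ze^{-\xi}).
\end{equation}
The partial fraction expansion of $\coth$ gives
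\[
\frac{\partial\Lambda}{\partial(u^2)}+\frac1\tau=\frac{\sinh u}{2u(\cosh u-\cos\theta)}=\sum_{n\in\mathbb Z}\frac1{u^2+(\theta+2\pi n)^2}.
\]
This decreases strictly in $u$, from $1/(4\sin^2(\theta/2))$ to $0$. So $U(\theta)$ is well defined by (\ref{U}), and $\Lambda$ increases for $u<U(\theta)$ and decreases for $u>U(\theta)$. The function $U$ is continuous and $2\pi$-periodic, and it is smooth where it is positive. There (\ref{U}) gives
\begin{equation}\label{om}
\frac d{d\theta}\Lambda(U(\theta),\theta)=\frac{2\omega}\tau,\qquad U-i\omega=\frac\tau2\coth\frac{U+i\theta}2 .
\end{equation}
Differentiate the second identity, and use $|2\sinh\frac{U+i\theta}2|^2=\tau\sinh U/U$. The result is $|U'-i\omega'|=\frac U{\sinh U}\,|U'+i|<|U'+i|$. Therefore
\begin{equation}\label{omp}
|\omega'|<1\qquad\text{wherever }U>0 .
\end{equation}

Now set $\xi=0$ in (\ref{Vinf}). With $\Omega=\{|\ell|<U(\phi)\}$, we find
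\begin{equation}\label{PhiC}
V_\infty(0,z)=
\begin{cases}
\ell+\ell^2/\tau+\Lambda(U(\phi),\phi),&z\in\Omega,\\
\log|1-z|^2,&z\notin\Omega .
\end{cases}
\end{equation}
Since $z\partial_z=\frac12(\partial_\ell-i\partial_\phi)$ and $r^2\Delta=\partial_\ell^2+\partial_\phi^2$, formulas (\ref{finalC}) follow from (\ref{om}). The density is positive by (\ref{omp}).

Because $1\in\Omega$, there is no mass outside $\overline\Omega$, and in particular none at the origin. By Lemma~\ref{shape} and the last expression in (\ref{Vinf}), $(\partial_\ell^2+\partial_\phi^2)\Phi_\infty\le4/\tau$ as distributions. So $\mu_\infty$ does not charge the Lebesgue null set $\partial\Omega\subset\{|\ell|=U(\phi)\}$. Thus $\mu_\infty(\Omega)=1$, which means that
\begin{equation}\label{mass}
\frac1{\pi\tau}\int_{\{|\theta|<\pi,\ U>0\}}U\,(1+\omega')\,d\theta=1 .
\end{equation}
Putting $U=|\log r|$ in (\ref{U}) gives the boundary in the form found in \cite{GJJN}:
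\[
\frac\tau2\,\frac{r^2-1}{\log r}=r^2+1-2r\cos\phi .
\]

The topology can now be read off. For $\tau<4$, the set $\{U>0\}$ is an arc of the circle with distinct endpoints, so $\overline\Omega$ is a disc. For $\tau>4$ it is the whole circle, so $\overline\Omega$ is an annulus around the origin. At $\tau=4$ the two tips meet at $z=-1$. This proves part (iii) for the GCE.

\section{Products of Hermitian Matrices}

For $2\le M\le\infty$ let
\[
K_M(x,y)=V_M(x+iy,z)+(x^2-y^2)/\tau .
\]
By Lemma~\ref{shape}, $K_M$ is subharmonic, and it is concave in $y$. Then $\partial_x^2K_M=\Delta K_M-\partial_y^2K_M\ge0$ as distributions, so the continuous function $K_M$ is convex in $x$. Also $|V_M|\le c(1+|\xi|)$. This follows from (\ref{bdV}) for finite $M$, and from (\ref{Vinf}) and (\ref{PhiC}) for $M=\infty$.

The minimax theorem \cite[Ch.~VI, Prop.~2.2]{ET} states that a continuous convex--concave function $K$ on $\R^2$ has a saddle point, provided $K(x,0)\to+\infty$ as $|x|\to\infty$ and $K(0,y)\to-\infty$ as $|y|\to\infty$. Hence $K_M$ has a saddle point, and
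\begin{equation}\label{minimax}
\max_y\min_xK_M=\min_x\max_yK_M=\Phi_M(z).
\end{equation}
By convexity and concavity, every critical point of $K_M$ is a saddle point.

\subsubsection*{Finitely many factors}

We now turn the complex noise gradually into hermitian noise. Apply Lemma~\ref{hopf} with $I=\R$ to
\[
\Theta(t,x,y)=\Psi(\tau-t,t;x+iy,\beta).
\]
Its evolution is the second equation in (\ref{HJ}), and its initial value is (\ref{gin}). By (\ref{minimax}) the two bounds of the lemma agree up to the error terms, so
\[
\Psi(0,\tau;0,\beta)=\Phi_M(z)+O(\beta+\delta).
\]
As before, Lemma~\ref{lin} gives the first limit in (\ref{goal}).

Since $K_M$ is $C^1$, its saddle points are exactly the solutions of $\partial_\xi V_M+\xi/\tau=0$. Put $h=\xi/\tau$, so that $a=1+\alpha h$. By (\ref{dV}), the saddle points then correspond to the solutions of (\ref{gap1})--(\ref{gap2}). In particular a solution exists.

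By (\ref{bdV}), $\Phi_M$ is locally Lipschitz on $\C\setminus\{0\}$, and hence differentiable almost everywhere. Let $z_0\notin\R$ be a point of differentiability, and let $(x_0,y_0)$ be a saddle point there. The numbers $\im w_k$ have sum zero and do not all vanish, so they are not all equal. The expression in braces in (\ref{conc}) is thus strictly concave in $(y,\gamma)$, and $y_0$ is the only maximizer of $K_M(x_0,\cdot)$. By the envelope theorem, $z\mapsto\max_yK_M(x_0,y)$ is differentiable at $z_0$, with derivative given by (\ref{dV}). This function lies above $\Phi_M$ and touches it at $z_0$, so their derivatives agree. This proves (\ref{GM}), and with it part (ii).

\subsubsection*{Infinitely many factors}

Let $(x_0,y_0)$ be a saddle point of $K_\infty$. Then
\[
\min_xK_M(x,y_0)\le\Phi_M(z)\le\max_yK_M(x_0,y).
\]
If convex functions on $\R$ converge locally uniformly to a function tending to $+\infty$ at both ends, then their minima converge. So by (\ref{Vlim}) both sides tend to $K_\infty(x_0,y_0)=\Phi_\infty(z)$. This completes (\ref{goal}), and with it part (i), for the GUE.

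The continuous map $\psi\mapsto\psi-\omega(\psi)$ commutes with translation by $2\pi$. Its derivative is positive where $U>0$, by (\ref{omp}). In the interior of $\{U=0\}$ its derivative is $1-\cos\psi\ge\tau/2$. The map is therefore an increasing homeomorphism, and $(\sigma,\psi)$ are indeed coordinates.

Completing the square in (\ref{Vinf}), with $\sigma=\ell/2+\tau/4$, gives
\[
K_\infty=\frac{\ell^2}{2\tau}+\frac{3\ell}2-\frac\tau8+\frac{2(\nu-\sigma)^2}\tau-\frac{(\theta-\phi)^2}\tau+\max_{u\ge|\nu|}\Lambda(u,\theta).
\]
Let $z\in\Omega$, so that $|\sigma|<U(\psi)$. Near the point $(\nu,\theta)=(\sigma,\psi)$, the last term equals $\Lambda(U(\theta),\theta)$. By (\ref{om}) and the relation $\psi-\phi=\omega(\psi)$, this point is critical. It is therefore a saddle point, and
\[
\Phi_\infty(z)=\frac{\ell^2}{2\tau}+\frac{3\ell}2-\frac\tau8-\frac{\omega(\psi)^2}\tau+\Lambda(U(\psi),\psi)\qquad(z\in\Omega).
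\]
Since $d\phi=(1-\omega')\,d\psi$, we get $\partial_\phi\Phi_\infty=2\omega(\psi)/\tau$. Formulas (\ref{finalH}) follow, and $\rho>0$ by (\ref{omp}).

For fixed $\psi$, the variable $\ell$ ranges in $\Omega$ over an interval of length $4U(\psi)$. So $\mu_\infty(\Omega)$ is again the integral (\ref{mass}), which equals $1$. No mass is left for the boundary or the exterior.

In the coordinates $(\sigma,\psi)$, the set $\Omega$ is the same as for the GCE, so it has the same topology. Its symmetry $\sigma\to-\sigma$ now reads $r\to e^{-\tau}/r$, and at $\tau=4$ the tips meet at $z=-e^{-2}$. The proof of the theorem is complete.

\section{Summary}

We have proved the finite and infinite product formulas of \cite{GJJN} for both Gaussian ensembles. The control of small singular values, which is the main cost of the earlier rigorous treatments, comes here from the single inequality (\ref{ineq}) and Jensen's formula. The constants in that inequality do not depend on the number of factors, so the diffusion needs no separate analysis. The potential is a maximum for complex noise and a saddle value for hermitian noise. The gap equations of the diagrammatic method are the corresponding optimality conditions.

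The proof uses the Gaussian law of the factors throughout. It concerns the limiting measure at fixed $\tau$, and says nothing about individual outliers or about local statistics near the transition.

\end{document}
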